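# A Tight Query–Smoothness Trade-off for Smoothing Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to optimize a nonsmooth function is to replace it by a smooth approximation. For a 1-Lipschitz function on $\mathbb R^d$ and uniform error $\varepsilon$, Gaussian smoothing gives an $O(\sqrt d/\varepsilon)$-Lipschitz gradient at one query per stochastic gradient. Lasry–Lions regularization gives $O(1/\varepsilon)$, but requires global optimization. We determine the whole trade-off between these extremes: with $T$ queries per stochastic gradient, the optimal smoothness is
$$\Theta\Big(\varepsilon^{-1}\big(1+\sqrt{d/\log 2T}\big)\Big).$$
The lower bound holds for all adaptive randomized algorithms. It removes the two structural assumptions in the bound of Kornowski and Shamir [KS22]. The upper bound is attained by a non-adaptive, exactly unbiased smoother, which takes a soft maximum of soft minima over Gaussian samples. With polynomially many queries, it improves on every noise-addition method by a factor of order $\sqrt{\log d}$. We also determine the trade-off for weakly convex functions, and obtain sharp constants for noise addition and for one-round smoothing of convex functions within a given query radius.

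## 1 Introduction

Many objectives in machine learning are Lipschitz but neither smooth nor convex, while much of the theory of gradient methods assumes a Lipschitz gradient. Smoothing bridges the two. Given a 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, one constructs $\tilde f$ such that $\|\tilde f-f\|_\infty\le\varepsilon$ and $\nabla\tilde f$ is $L$-Lipschitz, and runs a gradient method on $\tilde f$. The quality of the construction is measured by the scale-free product $\varepsilon L$.

The most common choice is noise addition,
$$\tilde f(x)=\mathbb E f(x+Z),\tag{1}$$
which is used in parallel, derivative-free and online optimization [DBW12, NS17, ALST14]. Gaussian noise gives $\varepsilon L\le\sqrt d$, and the single query $\nabla f(x+Z)$ is an unbiased estimate of $\nabla\tilde f(x)$.

The factor $\sqrt d$ is not forced by approximation theory. The Lasry–Lions regularization [LL86]
$$\tilde f(x)=\sup_y\inf_z\Big\{f(z)+\frac{|z-y|^2}{4\varepsilon}-\frac{|y-x|^2}{2\varepsilon}\Big\}\tag{2}$$
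has $\varepsilon L\le1$ in every dimension. However, evaluating it means solving nonconvex problems globally.

Kornowski and Shamir [KS22] asked how smooth $\tilde f$ can be when its gradient must be estimated from $T$ oracle queries. For estimates of bounded norm and small $\varepsilon$, they proved
$$L\gtrsim\frac1r\sqrt{\frac d{\log 2T}}\tag{3}$$
under two assumptions. All queries must lie within distance $r$ of the evaluation point, and the algorithm must be translation invariant on constant functions. This leaves two questions open.

**(Q1)** Can an efficient smoother avoid the dependence on $d$ by violating these assumptions? At $r=\varepsilon\sqrt d$, bound (3) says nothing beyond $\varepsilon L\gtrsim1$.

**(Q2)** Does the logarithm in (3) reflect a real gain? That is, can subexponentially many queries beat $\sqrt d$?

We answer (Q1) in the negative and (Q2) in the affirmative, with matching bounds.

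**Theorem 1.1** (Informal version of Corollary 4.2). *For all $d,T\ge1$, the optimal product over all smoothers with $T$ queries per gradient estimate is*
$$\varepsilon L\asymp1+\sqrt{\frac d{\log 2T}}.$$
*In particular, for $C\le K\le c\sqrt d$, achieving $L\le K/\varepsilon$ takes $\exp(\Theta(d/K^2))$ queries.*

The two halves hold under very different requirements. The lower bound allows adaptive queries anywhere in $\mathbb R^d$, any local oracle, and any fixed bias smaller than the Lipschitz constant. The upper bound uses one round of first-order queries and has no bias.

The gain comes from nonlinearity. We show that every noise distribution in (1) has $\varepsilon L\ge\sqrt{2(d-2)/\pi}$, which Gaussian noise attains asymptotically (Theorem 2.2). Our smoother keeps the Gaussian samples but reweights them according to the observed function values. For convex functions, one round of queries and a given query radius, such reweighting is optimal including the leading constant (Theorem 5.1).

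**Related work.** The closest work is [KS22], from which we take the model and the idea of a staircase along a hidden direction. Jordan et al. [JKLSZ23] rule out deterministic smoothers with a dimension-free number of queries. Duchi, Bartlett and Wainwright [DBW12] analyze (1) for specific distributions and show that their analyses are tight. Table 1 summarizes the comparison.

| References | Smoothers | Result |
|---|---|---|
| [DBW12, NS17] | Gaussian or ball noise | $\varepsilon L\lesssim\sqrt d$ with one query |
| [LL86] | unlimited queries | $\varepsilon L\lesssim1$ |
| [KS22] | radius $r$, translation invariant on constants | $rL\gtrsim\sqrt{d/\log2T}$ |
| This work | any noise distribution | $\inf\varepsilon L\sim\sqrt{2d/\pi}$ |
| This work | any algorithm | $\inf\varepsilon L\asymp1+\sqrt{d/\log2T}$ |

*Table 1: Smoothing 1-Lipschitz functions on $\mathbb R^d$.*

Hiding random directions from polynomially many queries goes back to Nemirovski [Nem94]. Shielding such directions from distant queries is also central to the parallel lower bound of [BJLLS19], which uses a different, convex construction.

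A single Gaussian soft minimum is the local entropy of [C+17]. Its semiconcavity is studied in [COOSC18], and its Monte Carlo version is used to approximate proximal maps in [OHF23]. We compose two such layers of opposite sign, following the pattern of (2). Bounding the Hessians of entropic potentials through covariance inequalities is a technique of [CP23]. The sample sizes we need agree with the general theory of importance sampling in [CD18].

## 2 Smoothers and Noise Addition

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For $\rho\in[0,\infty)$, let $\mathcal F_\rho$ be the class of 1-Lipschitz functions on $\mathbb R^d$ that are $\rho$-weakly convex, meaning that $f+\frac\rho2|\cdot|^2$ is convex. Let $\mathcal F_\infty$ be the class of all 1-Lipschitz functions.

An oracle is *local* if its answer at $y$ is the same for any two functions that agree on a neighborhood of $y$. Our lower bounds hold for every local oracle. Our algorithms use the first-order oracle, which returns $f(y)$ together with $\nabla f(y)$, or a Clarke subgradient where the gradient does not exist. Algorithms and oracles are assumed measurable.

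**Definition 2.1.** Let $T,M\ge1$ and $\eta\in[0,1)$. An *$(\varepsilon,L,T,M,\eta)$-smoother* for a class $\mathcal F$ is a randomized algorithm that receives $x\in\mathbb R^d$, queries an oracle for $f\in\mathcal F$, and returns $G\in\mathbb R^d$. For every $f\in\mathcal F$ there must be a differentiable $\tilde f$ such that:

- **(S1)** $\|\tilde f-f\|_\infty\le\varepsilon$, and $\nabla\tilde f$ is $L$-Lipschitz;
- **(S2)** for every $x$, we have $|\mathbb EG-\nabla\tilde f(x)|\le\eta$ and $\mathbb E|G|^2\le M^2$, and the expected number of queries is at most $T$.

This relaxes the definition in [KS22], which bounds $|G|$ and the number of queries almost surely and restricts the query radius. A smoother is *non-adaptive* if its query points depend only on $x$ and its random seed.

The rescaling $f\mapsto f(\sigma\,\cdot)/\sigma$ sends $(\varepsilon,L,\rho)$ to $(\varepsilon/\sigma,\sigma L,\sigma\rho)$ and preserves $T,M,\eta$. Hence only $\varepsilon L$ and $\varepsilon\rho$ matter, and in proofs we may normalize $\varepsilon$ freely.

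**Noise addition.** We first determine what (1) can achieve.

**Theorem 2.2.** *Let $d\ge3$ and $\mathbb E|Z|<\infty$. If $\tilde f=\mathbb Ef(\cdot+Z)$ satisfies (S1) for all $f\in\mathcal F_0$, then*
$$\varepsilon L\ge\sqrt{2(d-2)/\pi}.$$
*Gaussian noise satisfies (S1) for all $f\in\mathcal F_\infty$ with $\varepsilon L\le\sqrt{2d/\pi}$.*

*Proof.* Taking $f=|\cdot|$ and $x=0$ gives $\varepsilon\ge\mathbb E|Z|$.

Next take $f=|\langle w,\cdot\rangle|$ for a unit vector $w$. The derivative of $s\mapsto\tilde f(sw)=\mathbb E|s+\langle w,Z\rangle|$ increases by $2\,\mathbb P(|\langle w,Z\rangle|\le a)$ over $[-a,a]$. Therefore
$$\mathbb P(|\langle w,Z\rangle|\le a)\le La.$$
Average over $w$ uniform on the sphere. A coordinate of $w$ has density $p_d=\Gamma(\frac d2)/\big(\sqrt\pi\,\Gamma(\frac{d-1}2)\big)$ at zero. Dividing by $a$, letting $a\to0$, and applying Fatou's lemma and Jensen's inequality, we get
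$$L\ge2p_d\,\mathbb E|Z|^{-1}\ge2p_d/\varepsilon.$$
Log-convexity of $\Gamma$ gives $2p_d\ge\sqrt{2(d-2)/\pi}$.

For standard Gaussian $Z$ the error is at most $\sqrt d$. For unit vectors $a,b$ we have $|\partial_b\partial_a\tilde f(x)|=|\mathbb E[\partial_af(x+Z)\langle Z,b\rangle]|\le\sqrt{2/\pi}$. ∎

So changing the noise distribution cannot improve even the leading constant. To answer (Q2), we have to leave the class (1).

## 3 The Soft Max–Min Smoother

We describe the construction at unit noise scale. Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^d$, fix $t\ge1$, and define
$$u(y)=-\frac1t\log\mathbb E\,e^{-tf(y+\sqrt2h)},\qquad v(x)=\frac1t\log\mathbb E\,e^{tu(x+g)}.\tag{4}$$
Both functions are smooth and 1-Lipschitz. The inner layer bounds the Hessian from above. The outer layer bounds it from below and retains an upper bound.

**Lemma 3.1.** *For every $f\in\mathcal F_\infty$ and every $x$, we have $\|\nabla^2v(x)\|\le1/t$.*

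*Proof.* Let $\mu_y$ have density proportional to $e^{-tf(z)-|z-y|^2/4}$, and let $\nu_x$ have density proportional to $e^{tu(y)-|y-x|^2/2}$. Differentiating (4) twice gives
$$t\nabla^2u(y)=\tfrac12I-\tfrac14\operatorname{Cov}(\mu_y),\qquad t\nabla^2v(x)=\operatorname{Cov}(\nu_x)-I.$$
By the first identity, the potential of $\nu_x$ has Hessian at least $\frac12I$. The Brascamp–Lieb inequality [BL76] implies that a measure whose potential has Hessian at least $\alpha I$ has covariance at most $\alpha^{-1}I$. Hence $0\preceq\operatorname{Cov}(\nu_x)\preceq2I$. ∎

A finite sample estimates $\nabla v$ only with bias. We therefore take the expectation of the finite-sample construction itself as the smooth approximation. Let $N=\lceil e^{8t^2}\rceil$. Draw independent standard Gaussian vectors $g_1,\dots,g_N$ and $h_1,\dots,h_{N^3}$, and set
$$\hat u(y)=-\frac1t\log\Big(\frac1{N^3}\sum_je^{-tf(y+\sqrt2h_j)}\Big),\qquad\hat v(x)=\frac1t\log\Big(\frac1N\sum_ie^{t\hat u(x+g_i)}\Big),\qquad\tilde f=\mathbb E\hat v.$$
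The algorithm queries the points $y_{ij}=x+g_i+\sqrt2h_j$ and returns
$$G=\sum_{i,j}p_i\,q_{ij}\,\nabla f(y_{ij}),\qquad p_i=\frac{e^{t\hat u(x+g_i)}}{\sum_ke^{t\hat u(x+g_k)}},\qquad q_{ij}=\frac{e^{-tf(y_{ij})}}{\sum_ke^{-tf(y_{ik})}}.\tag{5}$$

**Theorem 3.2.** *There is a universal constant $C$ such that the following holds for all $d\ge1$, $t\ge1$ and $f\in\mathcal F_\infty$. Algorithm (5) makes at most $e^{36t^2}$ non-adaptive queries, and*
$$|G|\le1,\qquad\mathbb EG=\nabla\tilde f(x),\qquad\|\tilde f-f\|_\infty\le3\sqrt d+t,\qquad\sup_x\|\nabla^2\tilde f(x)\|\le C/t.$$

After rescaling, this gives $\varepsilon L\lesssim1+\sqrt d/t$ at any prescribed $\varepsilon$.

**Remark 1.** The exponential weights can move the mean of the noise by order $t$ standard deviations, in a direction determined by $f$. The smoother therefore reacts to a kink from $t$ times farther away than Gaussian smoothing does. The sampling cost of the weights is $e^{O(t^2)}$ in every dimension, and the approximation error stays of order $\sqrt d$ while $t\le\sqrt d$.

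**Remark 2.** The algorithm is translation invariant. Except with probability $2N^3e^{-d/2}$, all $g_i$ and $h_j$ have norm at most $2\sqrt d$, and then every query lies within $2\varepsilon$ of $x$. Returning zero in the exceptional case adds a bias of $e^{-\Omega(d)}$ when $t\le c\sqrt d$. Up to this bias, (3) is thus tight at $r=2\varepsilon$ in the restricted model of [KS22] as well.

## 4 Lower Bound via a Moving Bump

We now turn to (Q1).

**Theorem 4.1.** *For every $\eta\in[0,1)$ there are constants $c_\eta,C_\eta>0$ such that, for all $\rho\in[0,\infty]$, every $(\varepsilon,L,T,M,\eta)$-smoother for $\mathcal F_\rho$ satisfies*
$$\varepsilon L\ge c_\eta\Big(1+\min\Big\{\varepsilon\rho,\sqrt{\frac d{\log(2MT)}}\Big\}\Big).\tag{6}$$
*This holds even if (S1) and (S2) are required only on the ball of radius $C_\eta\varepsilon$ around the origin.*

**The moving bump.** Consider first a staircase along a random direction, as in [KS22]. From the middle of a flat step, nearby queries see a constant function. A distant query, however, can land on a slope and read off the direction. Multiplying the staircase by a fixed cutoff does not solve this, because the center of the cutoff can be located, and its position relative to $x$ leaks the direction.

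We let the cutoff move with the staircase. On each step, the function is a radial bump centered at the middle of that step. Between steps, its height and its center advance together. An algorithm started at a center then sees a radial function around its own input, at all distances.

We also place the centers on a random circle around the origin. The direction of travel is then uniformly random among the directions orthogonal to the input. This is why no invariance assumption on the algorithm is needed.

Combining the bounds gives the full trade-off.

**Corollary 4.2.** *Let $K_\rho^*$ be the infimum of $\varepsilon L$ over $(\varepsilon,L,T,M,\eta)$-smoothers for $\mathcal F_\rho$ with a first-order oracle. Up to constants depending only on $\eta$:*

1. *For all $d,T,M\ge1$ and $\eta\in[0,1)$,*
$$K^*_\infty\asymp1+\sqrt{d/\log(2MT)}.$$
2. *For all $d,M\ge1$, $\rho\in[0,\infty)$, $\eta\in(0,1)$ and $T\ge64/\eta^2$,*
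$$K^*_\rho\asymp1+\min\big\{\varepsilon\rho,\sqrt{d/\log(2MT)}\big\}.$$

The term $1+\varepsilon\rho$ is attained by the Moreau envelope. So for every degree of nonconvexity, either the Moreau envelope or the soft max–min smoother is optimal up to constants.

## 5 A Sharp Constant for Convex Functions

For convex functions, Corollary 4.2 shows that a few sequential queries remove the dimension at constant bias. Noise addition is nevertheless used in this setting because its queries can be made in parallel [DBW12]. For one round of queries within a given radius, we can identify the leading constant.

**Theorem 5.1.** *Let $d\to\infty$, and let $T\to\infty$ be integers with $\log T=o(d)$. Consider non-adaptive smoothers for $\mathcal F_0$ with $M=1$ and $\eta=o(1)$, all of whose queries lie within distance $r$ of the input. Every such smoother with finite $\varepsilon$ has*
$$L\ge\frac{1-o(1)}r\sqrt{\frac d{2\log T}}.$$
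*There is one with $\varepsilon\le r$, convex $\tilde f$, and $L\le\frac{1+o(1)}r\sqrt{\frac d{2\log T}}$.*

The optimal smoother is a single Gaussian soft minimum. Convexity supplies the lower bound on the Hessian, so the outer layer of (4) is unnecessary.

## 6 Conclusions and Future Work

We have determined the optimal smoothness of black-box smoothing, up to constant factors, for every query budget. Gaussian noise is asymptotically optimal among noise distributions. Reweighting $T$ Gaussian samples improves on it by a factor of order $\sqrt{\log T}$ until the dimension disappears, and no algorithm does better.

We have not determined the leading constant for general adaptive smoothers, and the constants in Theorems 3.2 and 4.1 are not optimized. Two other directions are approximations with Lipschitz higher derivatives, and functions that are Lipschitz in a non-Euclidean norm. Both would require a replacement for Lemma 3.1.

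## Appendices Overview

Appendix A proves Theorem 3.2. Appendix B proves Theorem 4.1 and Corollary 4.2. Appendix C proves Theorem 5.1. We use two standard facts.

First, if $w$ is uniform on the unit sphere of $\mathbb R^k$, $|z|\le1$ and $a\ge0$, then [Bal97, Lemma 2.2]
$$\mathbb P(\langle w,z\rangle\ge a)\le e^{-ka^2/2}.\tag{7}$$

Second, let $H$ be $\kappa$-Lipschitz and $g$ standard Gaussian. By the Gaussian logarithmic Sobolev inequality, $p\mapsto p^{-1}\log\mathbb Ee^{pH(g)}$ has derivative at most $\kappa^2/2$ on $(0,\infty)$. This is Herbst's argument [Led01, Section 5.1]. Integrating over $(0,1]$ and over $[1,p]$ gives
$$\log\mathbb Ee^{H(g)}\le\mathbb EH(g)+\frac{\kappa^2}2,\qquad\Big\|\frac{e^{H(g)}}{\mathbb Ee^{H(g)}}\Big\|_p\le e^{(p-1)\kappa^2/2}\quad(p\ge1).\tag{8}$$

## A Proof of Theorem 3.2

In this appendix $C$ denotes universal constants. Differentiating in $x$ will multiply sampling errors by $\sqrt N$, so an $O(N^{-1/2})$ error bound is not enough. The following lemma also controls the second-order error. We prove it after the theorem.

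**Lemma A.1.** *Let $g,g_1,\dots,g_N$ be independent standard Gaussian vectors, let $H$ be $\kappa$-Lipschitz, and let $Y$ be measurable with values in $[-1,1]$. Put $W=e^H/\mathbb Ee^{H(g)}$, $W_i=W(g_i)$, $Y_i=Y(g_i)$, and*
$$m=\mathbb E[W(g)Y(g)],\quad\hat m=\frac{\sum_iW_iY_i}{\sum_iW_i},\quad D=\frac1N\sum_i(W_i-1),\quad A=\frac1N\sum_iW_i(Y_i-m).$$
*Then, for $1<p\le2$,*
$$\|D\|_p+\|\hat m-m\|_p\le CN^{1/p-1}e^{(p-1)\kappa^2/2},\tag{9}$$
*and*
$$\|\hat m-m-A\|_2\le Ce^{3\kappa^2}/N.\tag{10}$$

*Proof of Theorem 3.2.* The number of queries is $N^4\le e^{36t^2}$. The output $G$ is a convex combination of gradients of $f$, so $|G|\le1$.

**Step 1: Unbiasedness.** Fix $x$. Each $y_{ij}$ has a density, so by Rademacher's theorem $f$ is almost surely differentiable at all query points. The chain rule then gives $\nabla\hat v(x)=G$. Every realization of $\hat v$ is 1-Lipschitz, so dominated convergence yields $\nabla\tilde f(x)=\mathbb EG$.

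The vector $G$ is a bounded measurable function of $x+g_1,\dots,x+g_N$ and the $h_j$. We may therefore differentiate $\mathbb EG$ through the Gaussian density of the points $x+g_i$. For unit vectors $a,b$,
$$\partial_b\partial_a\tilde f(x)=\mathbb E[\langle G,a\rangle S],\qquad S=\sum_{i=1}^N\langle g_i,b\rangle,\qquad\|S\|_2=\sqrt N.\tag{11}$$

**Step 2: Accuracy.** A soft minimum is at most the average, so $\hat u(y)\le f(y)+\sqrt2N^{-3}\sum_j|h_j|$. By Jensen's inequality and (8),
$$\tilde f(x)\le\sqrt{2d}+\frac1t\log\mathbb Ee^{tf(x+g)}\le f(x)+3\sqrt d+\frac t2.$$
In the other direction, $\hat v(x)\ge N^{-1}\sum_i\hat u(x+g_i)$, and $\mathbb E\hat u(y)\ge u(y)$ for fixed $y$ by Jensen's inequality. Using (8) again,
$$\tilde f(x)\ge\mathbb Eu(x+g)\ge\mathbb Ef(x+g+\sqrt2h)-t\ge f(x)-\sqrt{3d}-t.$$

**Step 3: The inner layer.** Write $y_i=x+g_i$. We compare $G=\sum_ip_i\nabla\hat u(y_i)$ with
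$$G^\circ=\sum_ip_i^\circ\nabla u(y_i),\qquad p_i^\circ=\frac{e^{tu(y_i)}}{\sum_ke^{tu(y_k)}}.$$
Condition on $y_i$ and apply (9) with $p=2$ to the $N^3$ samples $h_j$. Take $H(h)=-tf(y_i+\sqrt2h)$, so that $\kappa=\sqrt2t$, and $Y(h)=\partial_af(y_i+\sqrt2h)$. Then $m=\partial_au(y_i)$ and $\hat m=\partial_a\hat u(y_i)$. With $D_i$ the corresponding value of $D$, we obtain
$$e^{t\hat u(y_i)}=\frac{e^{tu(y_i)}}{1+D_i},\qquad\|D_i\|_2+\|\partial_a\hat u(y_i)-\partial_au(y_i)\|_2\le Ce^{t^2}N^{-3/2}.$$

Let $\Delta=\max_i|D_i|$. If $\Delta\le\frac12$, every ratio $p_i/p_i^\circ$ lies between $\frac{1-\Delta}{1+\Delta}$ and $\frac{1+\Delta}{1-\Delta}$, so $\sum_i|p_i-p_i^\circ|\le4\Delta$. If $\Delta>\frac12$, the same bound is trivial. Hence
$$|\langle G-G^\circ,a\rangle|\le\max_i|\partial_a\hat u(y_i)-\partial_au(y_i)|+4\Delta.$$
Bounding each squared maximum by a sum of $N$ squares gives $\|\langle G-G^\circ,a\rangle\|_2\le Ce^{t^2}/N$. By Cauchy–Schwarz,
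$$\big|\mathbb E[\langle G-G^\circ,a\rangle S]\big|\le Ce^{t^2}/\sqrt N.\tag{12}$$

**Step 4: The outer layer.** Apply Lemma A.1 to the samples $g_i$, with $H(g)=tu(x+g)$, $\kappa=t$ and $Y(g)=\partial_au(x+g)$. Now $\hat m=\langle G^\circ,a\rangle$ and
$$m=\partial_av(x)=\frac{\mathbb E[e^{tu(x+g)}\partial_au(x+g)]}{\mathbb Ee^{tu(x+g)}}.$$
Differentiating the numerator and the denominator through the Gaussian density gives
$$\partial_b\partial_av(x)=\mathbb E\big[W(g)(Y(g)-m)\langle g,b\rangle\big]=\mathbb E[(m+A)S].$$
The last equality holds because $\mathbb ES=0$ and the terms of $AS$ with different indices have mean zero. By (10),
$$\big|\mathbb E[\langle G^\circ,a\rangle S]-\partial_b\partial_av(x)\big|=\big|\mathbb E[(\hat m-m-A)S]\big|\le Ce^{3t^2}/\sqrt N.\tag{13}$$

Combining (11)–(13) with Lemma 3.1 and $N\ge e^{8t^2}$,
$$\|\nabla^2\tilde f(x)\|\le\frac1t+Ce^{-t^2}\le\frac Ct.\qquad∎$$

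*Proof of Lemma A.1.* Both $A$ and $D$ are averages of independent centered variables. By (8), each summand has $L^p$ norm at most $2e^{(p-1)\kappa^2/2}$.

For i.i.d. centered $X_i$, the von Bahr–Esseen inequality [BE65] gives $\mathbb E|\sum_iX_i|^p\le2N\,\mathbb E|X_1|^p$ when $1\le p\le2$. Expanding the fourth power gives $\mathbb E(\sum_iX_i)^4\le3N^2\,\mathbb EX_1^4$. Therefore
$$\|A\|_p+\|D\|_p\le CN^{1/p-1}e^{(p-1)\kappa^2/2},\qquad\|A\|_4+\|D\|_4\le CN^{-1/2}e^{3\kappa^2/2}.$$
Since $(1+D)(\hat m-m)=A$ and $|\hat m-m|\le2$, we have
$$|\hat m-m|\le|A|+2|D|,\qquad|\hat m-m-A|=|D|\,|\hat m-m|\le|D|\,(|A|+2|D|).$$
The first inequality gives (9). The second gives (10) by Hölder's inequality. ∎

## B Proof of Theorem 4.1 and Corollary 4.2

### B.1 The hard functions

Set $\gamma=(1-\eta)/10$ and normalize $\varepsilon=\gamma/2$. In Sections B.1 and B.2, constants may depend on $\gamma$ and on nothing else. Let
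$$r_0=2/\gamma,\qquad R=2(r_0+3)/\gamma,\qquad B(y)=\big(1-|y|^2/r_0^2\big)_+^3.$$
The bump $B$ is $C^2$, takes values in $[0,1]$, and satisfies $B(0)=1$ and $|\nabla B|\le2/r_0=\gamma$.

For an integer $n\ge1$, fix a smooth nondecreasing staircase $\tau:\mathbb R\to[0,1]$ such that
$$\tau(s)=\frac jn\ \text{ whenever }\Big|s-\frac jn\Big|\le\frac\gamma{4n}\quad(0\le j\le n),\qquad\tau'\le1+\gamma,\qquad|\tau''|\le Cn.$$
It is obtained from $n$ rescaled copies of one fixed step. Such a step exists because $(1+\gamma)(1-\gamma/2)>1$.

For orthonormal $e,w\in\mathbb R^d$, consider the unit-speed arc
$$z(s)=R\cos(s/R)\,e+R\sin(s/R)\,w,\qquad0\le s\le1.$$
Let $U$ be the open ball of radius $r_0+3$ around $z(0)$. On $U$ we have $\langle e,y\rangle\ge(1-\gamma/2)R$, and we define
$$s(y)=R\arctan\frac{\langle w,y\rangle}{\langle e,y\rangle},\qquad\theta(y)=\tau(s(y)),\qquad f(y)=\frac{\theta(y)\,B\big(y-z(\theta(y))\big)}{1+5\gamma}.$$
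Set $f=0$ outside $U$. Finally, for $0\le j\le n$, let
$$x_j=z(j/n),\qquad w_j=z'(j/n),\qquad f_j(y)=\frac{(j/n)\,B(y-x_j)}{1+5\gamma}.$$
The function $f_j$ depends on $(e,w)$ only through $x_j$.

**Lemma B.1.**

1. *The functions $f$ and $f_j$ are $C^2$ and 1-Lipschitz, with Hessians of norm at most $C_0n$.*
2. *$f(z(1))-f(z(0))\ge1-5\gamma$.*
3. *We have $f=f_j$ on a neighborhood of $y$ unless*
$$|y-x_j|\le r_0+1\quad\text{and}\quad|\langle w_j,y-x_j\rangle|\ge\frac\gamma{8n}.\tag{14}$$

*Proof.* (1) The function $f$ vanishes when $|y-z(0)|\ge r_0+1$, so its extension by zero is $C^2$. On $U$,
$$|\nabla s|=\frac R{\sqrt{\langle e,y\rangle^2+\langle w,y\rangle^2}}\le1+\gamma,\qquad\|\nabla^2s\|\le C.$$
Thus $|\nabla\theta|\le(1+\gamma)^2$ and $\|\nabla^2\theta\|\le Cn$. With $B$ and $\nabla B$ evaluated at $y-z(\theta)$,
$$(1+5\gamma)\nabla f=\big(B-\theta\langle\nabla B,z'(\theta)\rangle\big)\nabla\theta+\theta\nabla B.$$
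The right side has norm at most $(1+\gamma)^3+\gamma\le1+5\gamma$. On differentiating once more, the term containing $\nabla^2\theta$ has norm at most $Cn$, and all other terms have norm at most $C$. The claims for $f_j$ are immediate.

(2) We have $\theta(z(0))=0$ and $\theta(z(1))=1$. So the difference equals $1/(1+5\gamma)\ge1-5\gamma$.

(3) The whole arc lies within distance 1 of $x_j$. Hence, if $|y-x_j|>r_0+1$, both functions vanish near $y$.

Otherwise $y\in U$ and $\langle x_j/R,y\rangle\ge R/2$. The frame $(x_j/R,w_j)$ is the frame $(e,w)$ rotated by the angle $j/(nR)$. Therefore
$$\Big|s(y)-\frac jn\Big|=R\,\Big|\arctan\frac{\langle w_j,y\rangle}{\langle x_j/R,y\rangle}\Big|\le2|\langle w_j,y\rangle|=2|\langle w_j,y-x_j\rangle|.$$
If the second condition in (14) fails, this is strictly less than $\gamma/(4n)$. Then $\theta=j/n$ near $y$, and so $f=f_j$ near $y$. ∎

### B.2 Main proof

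*Proof of Theorem 4.1.* First consider the convex function $y\mapsto|\langle e,y\rangle|$ for a unit vector $e$. Taking the second difference of its approximation at $0,\pm4\varepsilon e$ gives $8\varepsilon-4\varepsilon\le L(4\varepsilon)^2$. So $\varepsilon L\ge1/4$.

It now suffices to prove $\varepsilon L\ge\gamma^2n$ for every integer $n$ with
$$1\le n\le c_1\min\Big\{\varepsilon\rho,\sqrt{d/\log(2MT)}\Big\},\tag{15}$$
where $c_1>0$ is a sufficiently small constant. For such $n$ we have $d\ge2$ and $C_0n\le\rho$. By Lemma B.1, $f$ and all $f_j$ then belong to $\mathcal F_\rho$.

**Step 1: The estimates carry almost no slope along the arc.** Draw $(e,w)$ uniformly among orthonormal pairs, and fix $j$. The pair $(x_j/R,w_j)$ has the same law. Given $x_j$, the tangent $w_j$ is therefore uniform on the unit sphere of $x_j^\perp$.

Run the smoother at input $x_j$ on $f$ and on $f_j$, with the same seed. Call the outputs $G_j$ and $G_j^\circ$. The run on $f_j$ is determined by $x_j$ and the seed, so it is independent of $w_j$ given $x_j$. In particular,
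$$\mathbb E\langle G_j^\circ,w_j\rangle=0.$$

By locality and Lemma B.1(3), the two runs coincide unless some query of the run on $f_j$ satisfies (14). Condition on $x_j$ and the seed, apply (7) in $x_j^\perp$ to each query of that run, and take a union bound. The expected number of queries is at most $T$, so
$$\mathbb P(G_j\ne G_j^\circ)\le2T\exp\Big(-\frac{(d-1)\gamma^2}{128\,n^2(r_0+1)^2}\Big)\le2Te^{-cd/n^2}.$$
By Cauchy–Schwarz and (15), if $c_1$ is small enough,
$$\mathbb E\langle G_j,w_j\rangle=\mathbb E\langle G_j-G_j^\circ,w_j\rangle\le2M\sqrt{2T}\,e^{-cd/(2n^2)}\le\gamma.\tag{16}$$

**Step 2: The approximation must climb the arc.** Fix $(e,w)$, and let $\tilde f$ be the approximation of $f$. For $x$ on the arc and any unit vector $a$,
$$\langle\nabla\tilde f(x),a\rangle-L/2\le\tilde f(x+a)-\tilde f(x)\le1+2\varepsilon.$$
Hence $|\nabla\tilde f|\le2+L$ on the arc.

Let $\varphi(s)=\tilde f(z(s))$. Since $|z'|=1$ and $|z''|=1/R$, the derivative $\varphi'$ is Lipschitz with constant $L+(2+L)/R\le2L+\gamma$. By Lemma B.1(2), (S1) and (S2),
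$$1-6\gamma\le\varphi(1)-\varphi(0)\le\frac1n\sum_{j=0}^{n-1}\varphi'(j/n)+\frac{2L+\gamma}{2n}\le\frac1n\sum_{j=0}^{n-1}\big\langle\mathbb E[G_j\mid e,w],w_j\big\rangle+\eta+\frac Ln+\gamma.$$
Average the outer inequality over $(e,w)$, and use (16) and $\eta=1-10\gamma$. This gives $L/n\ge2\gamma$, that is, $\varepsilon L\ge\gamma^2n$.

The proof used (S1) and (S2) only within distance $R+1$ of the origin, and $R+1$ is a constant multiple of $\varepsilon$. ∎

### B.3 The matching upper bounds

*Proof of Corollary 4.2.* Both lower bounds are Theorem 4.1.

(1) If $M^2T<e^{36}$, Gaussian noise addition with one query gives the claimed order. Otherwise set $t^2=\log(M^2T)/36$. With probability $M^{-2}$, run algorithm (5) and return $M^2G$. With the remaining probability, make no queries and return zero.

This estimate is unbiased, has second moment at most $M^2$, and uses at most $T$ queries in expectation. By Theorem 3.2 and rescaling,
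$$\varepsilon L\le C(3\sqrt d+t)/t\lesssim1+\sqrt{d/\log(2MT)}.$$

(2) By part (1), it remains to achieve $\varepsilon L\lesssim1+\varepsilon\rho$. This is the standard Moreau envelope construction. Let $\lambda=\min\{2\varepsilon,1/(2\rho)\}$ and
$$\tilde f(x)=\min_y\Big\{f(y)+\frac{|y-x|^2}{2\lambda}\Big\}.$$
Then $f-\lambda/2\le\tilde f\le f$. The function $\tilde f-|\cdot|^2/(2\lambda)$ is concave, as an infimum of affine functions. The function $\tilde f+|\cdot|^2/(2\lambda)$ is convex, as the partial minimum of the jointly convex function
$$f(y)+\frac{|y|^2}{4\lambda}+\frac{|y-2x|^2}{4\lambda}.$$
Thus $\nabla\tilde f$ is $\lambda^{-1}$-Lipschitz, and $\varepsilon L\le\max\{1/2,2\varepsilon\rho\}$.

We have $\nabla\tilde f(x)=(x-y^*)/\lambda$, where the minimizer $y^*$ lies in the ball $|y-x|\le\lambda$. On this ball the objective is $\alpha$-strongly convex with $\alpha=1/(2\lambda)$, and its subgradients have norm at most 2. After $k$ queries, the projected subgradient method finds a point $\hat y$ in the ball with objective gap at most $2\cdot2^2/(\alpha(k+1))$ [Bub15, Theorem 3.9].

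Strong convexity then gives $|\hat y-y^*|\le8\lambda/\sqrt{k+1}$. With $k=\lfloor T\rfloor$, the output $(x-\hat y)/\lambda$ has norm at most 1 and error at most $\eta$. ∎

## C Proof of Theorem 5.1

**Lower bound.** Fix $\delta,R,Q>0$. Independently draw $w$ uniformly from the unit sphere, $(k,b)$ uniformly from $[-R,R]^2$, and $z\sim N(0,Q^2I)$. Define
$$f_\pm(y)=\pm\big(\langle w,y-z\rangle-b\big)+k,\qquad f=\max\{f_+,f_-\},\qquad x_\pm=z+(b\pm\delta)w.$$
All three functions lie in $\mathcal F_0$. For $F\in\mathcal F_0$, let $\Lambda(F,x)$ be the inner product of $w$ with the smoother's mean output on $F$ at $x$, where the mean is over the seed. By (S1) and (S2),
$$\Lambda(f,x_+)-\Lambda(f,x_-)\le2L\delta+2\eta.\tag{17}$$

Condition on $w$, $z$ and $k-b$. This fixes $f_+$ and its approximation $\tilde f_+$, while $b$ is uniform on an interval $J$. The integral $\int_J\langle\nabla\tilde f_+(x_+),w\rangle\,db$ is the increment of $\tilde f_+$ along a segment of length $|J|$ in direction $w$. It is therefore at least $|J|-2\varepsilon$.

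Apply (S2), integrate over $k-b\in[-2R,2R]$, and divide by the area $4R^2$. The same argument applies to $f_-$, conditioning on $k+b$. We obtain
$$\mathbb E\Lambda(f_+,x_+)\ge1-\eta-\frac{2\varepsilon}R,\qquad\mathbb E\Lambda(f_-,x_-)\le-1+\eta+\frac{2\varepsilon}R.\tag{18}$$

We have $f=f_+$ near $y$ whenever $\langle w,y-x_+\rangle>-\delta$. The law of $(x_+,w)$ is within total variation distance $(R+\delta)/Q$ of the law of the independent pair $(z,w)$. The queries depend only on $x_+$ and the seed, and they lie within distance $r$ of $x_+$. By (7), the runs on $f$ and $f_+$ at input $x_+$ thus differ with probability at most
$$\beta=Te^{-d\delta^2/(2r^2)}+(R+\delta)/Q.$$
Since $M=1$, Cauchy–Schwarz gives $|\mathbb E\Lambda(f,x_+)-\mathbb E\Lambda(f_+,x_+)|\le2\sqrt\beta$. The same bound holds for $f_-$ at $x_-$.

Combine these bounds with (17) and (18). Letting $Q\to\infty$ and then $R\to\infty$ yields
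$$L\delta\ge1-2\eta-2\sqrt T\,e^{-d\delta^2/(4r^2)}.$$
For $\delta=(1+\gamma)r\sqrt{2\log T/d}$ with fixed $\gamma>0$, the right side is at least $1-2\eta-2T^{-\gamma}=1-o(1)$. Since $\gamma$ is arbitrary, the lower bound follows.

**Upper bound.** Choose $\gamma\to0$ slowly enough that $\gamma^2\log T\to\infty$ and $\gamma^2d/\log T\to\infty$. Let
$$\sigma=\frac{(1-\gamma)r}{\sqrt d},\qquad t=(1-\gamma)\sqrt{2\log T},\qquad\tilde f(x)=-\frac\sigma t\log\mathbb E\,e^{-tf(x+\sigma g)/\sigma}.$$
Marginals of log-concave functions are log-concave [Pré73], so $\tilde f$ is convex. The first covariance identity in the proof of Lemma 3.1, rescaled, gives $\nabla^2\tilde f\preceq I/(\sigma t)$. This is the claimed value of $L$.

By Jensen's inequality, convexity of $f$ and (8),
$$f(x)-\sigma t/2\le\tilde f(x)\le f(x)+\sigma\sqrt d.$$
Since $t=o(\sqrt d)$, we may take $\varepsilon=r$ for large $d$.

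Draw standard Gaussian vectors $g_1,\dots,g_T$. If some $|\sigma g_i|$ exceeds $r$, return zero without querying. By Gaussian concentration, this happens with probability at most $Te^{-\gamma^2d/2}=o(1)$. Otherwise return the average of the gradients $\nabla f(x+\sigma g_i)$ with weights proportional to $e^{-tf(x+\sigma g_i)/\sigma}$. The output has norm at most 1.

To bound the bias, fix a unit vector $a$ and apply (9) with $N=T$, $\kappa=t$, $p=1+\gamma$ and $Y(g)=\partial_af(x+\sigma g)$. For $\gamma\le1/2$, the untruncated weighted average has bias in direction $a$ at most
$$C\exp\Big(\gamma\log T\Big[(1-\gamma)^2-\frac1{1+\gamma}\Big]\Big)\le CT^{-\gamma^2/2}=o(1),$$
uniformly in $f$, $x$ and $a$. The truncation adds at most $Te^{-\gamma^2d/2}$. Hence $\eta=o(1)$. ∎
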